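# The Value Function of a Single-Constraint MILP and Subset Sum: An Exact Output-Sensitive Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a bounded interval, the value function of a mixed-integer linear program (MILP) with one constraint is described by two slopes and a list of break points. We determine how hard it is to produce this list when the running time may depend polynomially on its length. Suppose the program has $k$ binary variables, its other variables are nonnegative with no upper bounds, and its value function is neither $-\infty$ somewhere nor affine. Then the problem is equivalent to Subset Sum with $k$ numbers, under reductions that do not increase $k$. For the lower bound, we embed a Subset Sum instance with $t$ numbers in polynomially many 0–1 knapsack problems, each having $t+O(\log t)$ items and $O(t^5)$ break points. The construction also gives knapsack problems with $n$ items and $O(n^5)$ break points in which fixing any one of $n-O(\log n)$ variables creates $2^n/n^{O(1)}$ break points.

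## 1 Introduction

The subject of this paper is the cost of constructing the value function of a mixed-integer linear program (MILP) with a single constraint. Güzelsoy and Ralphs [2008] showed that when the variables have no upper bounds, this function is encoded by two slopes and its break points near the origin. They proposed such functions as building blocks for approximating general value functions. The number $N$ of break points can be exponential in the input length $L$, so the running time of a construction algorithm should be measured against both $L$ and $N$. The question is how much it helps for $N$ to be small.

We answer this question for programs with $k$ binary variables and any number of nonnegative integer and continuous variables without upper bounds. We exclude only value functions that are affine or take the value $-\infty$. For every nondecreasing $f\ge1$, the value function can be constructed in time $f(k)\,\mathrm{poly}(L,N)$ if and only if Subset Sum with $k$ numbers can be solved in time $f(k)\,\mathrm{poly}(L)$ (Theorem 9). Thus, the unbounded integer variables cost only a polynomial in the input and output, while a short output is of no help with the binary variables. The lower bound holds for 0–1 knapsack problems with polynomially many break points.

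The underlying construction adds only logarithmically many variables and enlarges the coefficients by only a polynomial factor. It therefore also shows, under the Strong Exponential Time Hypothesis, that the dependence of dynamic programming on the coefficients is essentially optimal even for small $N$. With no hypothesis, it gives a value function with polynomially many break points for which almost every restriction has nearly the maximum possible number (Theorem 8).

Earlier methods for constructing value functions go back to Gilmore and Gomory [1966], whose approach was extended to several rows by Brown et al. [2020]. Ralphs and Hassanzadeh [2014] and Fallah et al. [2023] gave finite algorithms for the mixed-integer case. For the 0–1 knapsack problem, the break points form the Pareto front of weight against profit. Nemhauser and Ullmann [1969] computed this front by adding one item at a time, and Beier and Vöcking [2004] proved that their method takes expected polynomial time on random instances. Nikoleit et al. [2026] showed that, for a particular order of the items, its intermediate lists can be superpolynomially longer than the final one, and they also report an exponential example. Following Röglin [2020], they list the existence of an output-polynomial algorithm as open. That question corresponds to the case $f=1$ of Theorem 9. The closest hardness result is that of Bökler et al. [2017] for multiobjective shortest paths. Their reduction adds two paths that dominate all unwanted solutions, and we borrow this device. The difficulty here is that an added item, unlike an added path, can be combined with every existing solution.

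## 2 Break Points and the Construction Problem

Let $B,G,C$ partition $[n]=\{1,\dots,n\}$, and put $I=B\cup G$ and $k=|B|$. For $a,c\in\mathbb Z^n$ with all $a_j\ne0$, we consider the value function

$$z(d)=\min\{cx \mid ax=d,\ x_B\in\{0,1\}^B,\ x_G\in\mathbb Z_+^G,\ x_C\in\mathbb R_+^C\}. \tag{1}$$

Its two slopes are

$$\eta^C=\min\{c_j/a_j\mid j\in C,\ a_j>0\},\qquad \zeta^C=\max\{c_j/a_j\mid j\in C,\ a_j<0\},$$

where $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. We assume throughout that there is a rational $\pi$ with

$$\zeta^C<\pi<\eta^C\quad\text{and}\quad c_j\ge\pi a_j\ \ \forall j\in G. \tag{A}$$

Only degenerate cases are lost. If no $\pi$ satisfies $c_j\ge\pi a_j$ for all $j\in G\cup C$, then $z=-\infty$ wherever (1) is feasible. If such a $\pi$ exists but (A) fails, then $\pi$ is unique and equals $\eta^C$ or $\zeta^C$. In that case $G\cup C$ contains two variables of zero reduced cost with coefficients of opposite signs, at least one of them continuous. Hence $z(d)-\pi d$ is constant.

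The cheapest way to produce $d$ with continuous variables alone costs $F(d)$, where $F(d)=\eta^Cd$ for $d>0$, $F(d)=\zeta^Cd$ for $d<0$, and $F(0)=0$. Let $\mathcal P$ be the set of points $(a_Ix_I,c_Ix_I)$ with $x_B\in\{0,1\}^B$ and $x_G\in\mathbb Z_+^G$. Then

$$z(d)=\min\{v+F(d-e)\mid (e,v)\in\mathcal P\}. \tag{2}$$

We call $e$ the *position* and $v$ the *value* of the point $(e,v)$. This point *dominates* $(e',v')$ if $v+F(e'-e)\le v'$. Domination is reflexive, and it is transitive because $F$ is subadditive. A *lower break point* is a point of $\mathcal P$ dominated by no other point of $\mathcal P$. Apart from a convention on endpoints, this agrees with the terminology of Güzelsoy and Ralphs [2008]. We use their two-slope description in the following form.

**Proposition 1**

*(i) If $(e,v)$ dominates a different point $(e',v')$, then $v-\pi e<v'-\pi e'$. Every point of $\mathcal P$ is dominated by a lower break point.*

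*(ii) If $(e,v)$ and $(e',v')$ are lower break points and $e$ lies weakly between $e'$ and $d$, then $v+F(d-e)\le v'+F(d-e')$. Hence (2) needs only the nearest lower break point on each side of $d$.*

**Proof.**

(i) The first claim holds because $F(d)>\pi d$ for $d\ne0$. On $\mathcal P$, the numbers $v-\pi e$ are bounded below and have a common denominator. Hence there is no infinite descending chain.

(ii) We have $v\le v'+F(e-e')$ and $F(e-e')+F(d-e)=F(d-e')$, which gives the inequality. By subadditivity of $F$, passing to a dominating point does not increase the term in (2). The last claim now follows from (i). □

An instance of the *construction problem* consists of a program (1) satisfying (A) and a bounded interval $J$ with integer endpoints. We require $J$ to contain every $a_j$ and every subset sum of $a_B$, including $0$. When $B=\emptyset$, the interval $[d_l,d_r]$ of Güzelsoy and Ralphs [2008] is an admissible choice.

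The task is to list the lower break points with position in $J$, together with the nearest one beyond each end of $J$, if it exists. We call these points *relevant*, and write $N$ for their number and $L$ for the encoding length of the instance. By Proposition 1, they determine $z$ on $J$.

**Example 1** In a *knapsack problem*, all integer variables are binary, and item $j$ has weight $a_j>0$ and profit $p_j=-c_j>0$. The only continuous variable is a slack of cost zero. Here $\eta^C=0$ and $\zeta^C=-\infty$, so (A) holds with $\pi=-1$. One set of items dominates another if it has no more weight and no less profit. The lower break points form the Pareto front, and all of them are relevant. We call a set of items *efficient* if it yields a lower break point. □

*Subset Sum with $k$ numbers* asks, for given $\alpha\in\mathbb Z^k$ and $T\in\mathbb Z$, whether $\alpha x=T$ has a solution in $\{0,1\}^k$. Negative coefficients can be removed by complementing variables. For a vector $w$ and an index set $X$, we write $w(X)=\sum_{j\in X}w_j$.

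## 3 Constructing the Value Function

We first reduce the construction problem to Subset Sum on the binary variables alone. The next lemma is due to Nederlof et al. [2012]. We include a proof that allows coefficients of both signs.

**Lemma 2** *For fixed $q$, the feasibility of $q$ rational linear inequalities over $\{0,1\}^k$ can be decided in polynomial time with an oracle for Subset Sum with $k$ numbers.*

**Proof.** Assume $k\ge1$, and consider one inequality $wx\le T$ with integer data. Put

$$D_i(x)=\lfloor T/2^i\rfloor-\sum_j\lfloor w_j/2^i\rfloor x_j,$$

so that $|D_i(x)-D_0(x)/2^i|\le k$. If $D_i(x)\ge k$, then $D_0(x)\ge0$. If $D_0(x)>2k$, then $2k\le D_0(x)/2^i\le4k$ for some $i\ge0$ with $2^i\le|T|+\|w\|_1$, and so $k\le D_i(x)\le5k$.

Thus $wx\le T$ holds exactly when $D_0(x)\in\{0,\dots,2k\}$ or $D_i(x)\in\{k,\dots,5k\}$ for one of these $i$. The $q$ inequalities are therefore equivalent to a disjunction of polynomially many systems of $q$ equations. Each system becomes a single equation when its rows are combined with multipliers $1,\Theta,\Theta^2,\dots$, where the integer $\Theta$ exceeds every possible absolute residual. □

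For the rest of this section, replace $c$ by $c-\pi a$ and scale it to be integral. This preserves domination and lets us take $\pi=0$. Now $c_j\ge0$ for $j\in G$, and a point that dominates a different point has smaller value.

A *seed* is a point of $\mathcal P$ obtained with $x_G=0$. Given a set $\Psi\subseteq\mathcal P$, a *candidate* is either a seed or a point $(e+a_j,v+c_j)$ with $(e,v)\in\Psi$, $e\in J$ and $j\in G$. A candidate is *open* if no point of $\Psi$ dominates it. Consider the following label-setting procedure in the manner of Dijkstra's algorithm.

i. Let $\Psi:=\emptyset$.

ii. While an open candidate exists, add one of least value to $\Psi$.

iii. Return the points of $\Psi$ with position in $J$ and the nearest point of $\Psi$ beyond each end of $J$.

The ordering used in the next proof is the one-dimensional case of the Steinitz lemma (compare Eisenbrand and Weismantel [2020]).

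**Lemma 3** *If a relevant point $(e,v)$ is not in $\Psi$, then there is an open candidate of value at most $v$.*

**Proof.** Write $(e,v)$ as a seed plus a sequence of steps $(a_j,c_j)$ with $j\in G$. In any order of the steps, every partial sum is a lower break point. Indeed, if a different point dominated a partial sum, we could add the remaining steps to it, because the variables in $G$ have no upper bounds. The result would be a different point dominating $(e,v)$.

The seed has its position in $J$. While steps of both signs remain, take a positive step if the current position is at most $0$, and a negative step otherwise. The position stays in $J$. Once only one sign remains, the positions move monotonically to $e$. Since all partial sums are lower break points and $(e,v)$ is relevant, only the last position can lie outside $J$.

The first partial sum that is not in $\Psi$ is therefore a candidate. It is open because it is a lower break point. Its value is at most $v$ because the steps have nonnegative cost. □

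**Theorem 4** *The construction problem can be solved in time $\mathrm{poly}(L,N)$ with an oracle for Subset Sum. Every query has $k$ numbers and encoding length $\mathrm{poly}(L)$.*

**Proof.** Let $e^-$ and $e^+$ be the positions of the relevant points to the left and right of $J$, with $e^\pm=\pm\infty$ if the point does not exist.

We claim that every point $P$ added to $\Psi$ with position in $[e^-,e^+]$ is a lower break point. Otherwise, by Proposition 1, it is dominated by a relevant point of smaller value. That point is not in $\Psi$ when $P$ is chosen, since $P$ is open. Lemma 3 then gives an open candidate of smaller value than $P$, a contradiction.

Hence at most $N$ points with position in $J$ are added. All seeds have position in $J$, so at most $|G|N$ other points are added. At termination, $\Psi$ contains every relevant point by Lemma 3. By the claim, step iii returns exactly these points. Every candidate is a seed plus at most $N$ steps, and $\log N=O(L)$, so all numbers have length $\mathrm{poly}(L)$.

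It remains to carry out step ii. The candidates other than seeds can be listed. For the seeds, cut the line at the positions of the points of $\Psi$ into single points and open intervals. The condition that a seed $(e,v)$ lies in a given cell and is open consists of weak or strict upper bounds on

$$e,\qquad -e,\qquad v,\qquad v-\eta^Ce,\qquad v-\zeta^Ce,$$

where a form with an infinite slope is omitted. These are five linear forms in $x_B$, and strict bounds become weak bounds after denominators are cleared. By Lemma 2, binary search on $v$ and then on $e$ finds an open seed of least value in each cell that contains one. □

**Example 2** Consider

$$\min\{2x_1+3x_2+x_3+2x_4+2x_5\mid 4x_1+7x_2-5x_3+x_4-x_5=d\}$$

with $B=\{1\}$, $G=\{2,3\}$, $C=\{4,5\}$ and $J=[-5,11]$. We have $F(d)=2|d|$, and the seeds are $(0,0)$ and $(4,2)$. The procedure adds

$$(0,0),\ (-5,1),\ (4,2),\ (-10,2),\ (7,3),\ (11,5),\ (14,6),\ (18,8)$$

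and returns the first seven points. The remaining candidates $(2,4)$, $(-1,3)$ and $(6,6)$ are dominated. □

## 4 Isolating a Right-Hand Side

For the converse reduction, we need an instance that can have exponentially many optimal solutions at one right-hand side but has few at all others. In this section, we build such an instance for an auxiliary problem with small coefficients, in which a *penalty* is minimized subject to an equation on *size*.

Fix $t\ge2$, and put

$$h_j=t^2+j\ \ (j\in[t]),\qquad R=h([t]),\qquad M=5R,\qquad \lambda=10R,\qquad \theta=\lambda R.$$

Since $1+\dots+t<t^2$, every $X\subseteq[t]$ satisfies $|X|=\lfloor h(X)/t^2\rfloor$. Fix an integer $h^*$ with $0\le h^*\le R$, and put

$$\ell=\lfloor h^*/t^2\rfloor,\qquad W=M\ell+h^*,\qquad V=-\lambda h^*.$$

**Definitions**

- A *state* is a tuple $\omega=(X,y,u,g,S)$. Here $X\subseteq[t]$, $S$ is a subset of the special items listed below, and $y,u,g$ are integers with
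$$-(2t+1)\le y\le25t,\qquad -R\le u\le R,\qquad 0\le g\le M.$$

- The *size* and *penalty* of a state are
$$\begin{aligned}\mu(\omega)&=M(|X|+y)+h(X)+u+g+\mu(S),\\ \kappa(\omega)&=-\lambda\,(h(X)+u-g)+R|y|+|u|+\kappa(S).\end{aligned} \tag{3}$$

- There are two *reference states*, $\omega_0=(\emptyset,-(2t+1),-R,0,\emptyset)$ and $\omega_1=([t],-(t+1),R,R,\emptyset)$. They satisfy
$$\begin{aligned}\mu(\omega_0)&=-(2t+1)M-R, &\kappa(\omega_0)&=\theta+(2t+2)R,\\ \mu(\omega_1)&=-2R, &\kappa(\omega_1)&=-\theta+(t+2)R.\end{aligned}$$

- With $D=W-\mu(\omega_0)$, the 52 *special items* are as follows.

| Item | Size | Penalty |
|---|---|---|
| one *cover* | $W-\mu(\omega_1)$ | $V+1-\kappa(\omega_1)$ |
| two *guards* | $D$ | $V-\kappa(\omega_0)$ |
| *relay* $i$, for $i=0,\dots,48$ | $D+1+4Ri$ | $(i/2-16)\,\theta$ |

- A state is *optimal* if no state of the same size has smaller penalty.

- A set $X\subseteq[t]$ is *sorted* if it is an initial or final segment of $[t]$. There are $2t$ sorted sets, including $\emptyset$ and $[t]$.

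Every special item has size greater than $W$, and $\omega_0$ is the unique state of least size.

The idea is that an unsorted set can absorb or release one unit of size. In an optimal state this forces $y=u=g=0$, which leaves these variables available for much larger exchanges. The relays use such exchanges to rule out sizes above $W$, and the cover rules out sizes below $W$.

**Lemma 5**

*(i) For every integer $s$ with $\mu(\omega_0)\le s\le24tM$, some admissible $(y,u,g)$ contributes size $s$ and penalty at most $7\theta$ to (3).*

*(ii) Every relay has size at most $24tM$. A state with $y=u=g=0$ and no relay has size at most $24tM$ and penalty at least $-8\theta$.*

**Proof.** Note that $\lambda\ge10t^3\ge25t+1$.

(i) Take $u=-R$, and write $s+R=My+g$ with $0\le g<M$. Then $y$ is in its range, and the penalty is at most $\lambda(R+M)+(25t+1)R\le7\theta$.

(ii) We have $W\le tM+R$ and $D\le(3t+1)M+2R$. A relay therefore has size at most $(3t+40)M\le24tM$. The state has size at most
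$$(tM+R)+(W+2R)+2D\le(8t+4)M\le 24tM.$$
The set $X$ and the cover each contribute at least $-\theta$ to its penalty, and each guard contributes at least $-3\theta$. □

**Theorem 6**

*(i) The least penalty at size $W$ is $V$. It is attained exactly by the states $(X,0,0,0,\emptyset)$ with $h(X)=h^*$ and by the two states obtained by adding one guard to $\omega_0$.*

*(ii) If $(X,y,u,g,S)$ is an optimal state of any size and $X$ is not sorted, then $y=u=g=0$, $S=\emptyset$ and $h(X)=h^*$.*

**Proof.**

(i) Let $\omega=(X,y,u,g,S)$ have size $W$. It contains no relay, since $D+1+\mu(\omega_0)>W$. If it contains a guard, then the rest of the state is $\omega_0$ and the penalty is $V$. Two cases remain.

- *$S$ is empty.* Let $\delta=h(X)+u-h^*$, so that $|\delta|\le2R$. By the size equation, $\delta+g$ is a multiple of $M$, so it is $0$ or $M$. We have
$$\kappa(\omega)-V=\lambda(g-\delta)+R|y|+|u|.$$
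If $\delta+g=M$, then $g\ge3R>\delta$ and this difference is positive. If $\delta+g=0$, it equals $2\lambda g+R|y|+|u|$. This is nonnegative, and it vanishes exactly when $y=u=g=0$, in which case $h(X)=h^*$. Conversely, every state $(X,0,0,0,\emptyset)$ with $h(X)=h^*$ has size $W$ and penalty $V$.

- *$S$ consists of the cover.* Let $\delta=(R-h(X))+(R-u)$, so that $0\le\delta\le3R$. The size equation reads
$$g-\delta-R=-M(|X|+y+1).$$
The left side lies in $[-4R,4R]$, so both sides vanish. Substituting $g=R+\delta$ and $y=-|X|-1$ gives
$$\kappa(\omega)-(V+1)=2\lambda\delta-R(t-|X|)-(R-|u|).$$
This is nonnegative, because $\delta\ge(t-|X|)+(R-|u|)$.

(ii) Let $\omega=(X,y,u,g,S)$ be optimal with $X$ not sorted. Since $X$ is not a final segment, some $j\in X$ can be replaced by $j+1\in[t]\setminus X$. This raises $h(X)$ by one and preserves $|X|$. Since $X$ is not an initial segment, we can likewise lower $h(X)$ by one. Every exchange below preserves the size of the state.

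1. *We have $u=g=0$.* If $g>0$, raise $h(X)$ and lower $g$ by one. The penalty falls by $2\lambda$. If $u\ne0$, move $u$ one unit toward zero and move $h(X)$ in the opposite direction. The penalty falls by one.

2. *We have $y=0$.* If $y<0$, remove some $j$ from $X$, raise $y$ by one and set $u=h_j$. If $y>0$, add some $j\notin X$, lower $y$ by one and set $u=-h_j$. In both cases, the penalty changes by $h_j-R<0$.

3. *$S$ contains no relay.* Otherwise, let $i$ be the largest index of a relay in $S$. If $i<48$, replace it by relay $i+1$ and set $y=-1$ and $u=R$. The size changes by $4R-M+R=0$, and the penalty changes by $\theta/2-\theta+2R<0$. If $i=48$, remove this relay, whose penalty is $8\theta$. By Lemma 5, we can restore the size at a penalty of at most $7\theta$.

4. *We have $\mu(\omega)\le W$.* Otherwise, $s=\mu(\omega)-D-1$ lies in the range of Lemma 5(i). Take the values $(y,u,g)$ given there, the empty subset of $[t]$, and relay $0$ as the only special item. This state has size $\mu(\omega)$ and penalty at most $-9\theta$, whereas $\kappa(\omega)\ge-8\theta$.

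5. *We have $S=\emptyset$ and $h(X)=h^*$.* Special items have size greater than $W$, so steps 1, 2 and 4 give $S=\emptyset$. Since $|X|$ is a nondecreasing function of $h(X)$, they also give $h(X)\le h^*$. Suppose that $\delta=h^*-h(X)$ is positive, and let $\varepsilon=\ell-|X|$. Then $\delta\le R$ and $0\le\varepsilon\le\min\{t,\delta\}$. The state
$$([t],\ -(t+1)-\varepsilon,\ R,\ R-\delta,\ \{\text{cover}\})$$
has size $W-M\varepsilon-\delta=\mu(\omega)$. Its penalty is $V+1-\lambda\delta+R\varepsilon$, which is less than $\kappa(\omega)=V+\lambda\delta$. This is a contradiction. □

## 5 Knapsack Problems with Few Break Points

We now convert the auxiliary problem into a knapsack problem and place a Subset Sum instance in the low-order digits of its coefficients.

**Theorem 7** *Let $t\ge2$, and let $h^*$ be an integer with $0\le h^*\le R$. Let $\alpha\in\mathbb Z^t$ and integers $T\le T'$ and $H\ge1$ satisfy $\|\alpha\|_1,|T|,|T'|\le H$. In polynomial time, one can construct a knapsack problem with $t+O(\log t)$ items and coefficients $O(t^{10}H)$, a set $Y_0$ of items disjoint from the first $t$, and a point $(d^*,v^*)$ with the following properties.*

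*(i) For $X\subseteq[t]$ with $h(X)=h^*$, the set $X\cup Y_0$ yields the point $(d^*+\alpha(X),\,v^*-\alpha(X))$. It is efficient if and only if $T\le\alpha(X)\le T'$.*

*(ii) No other set yields a point $(d^*+s,\,v^*-s)$ with $T\le s\le T'$.*

*(iii) There are $t^{O(1)}$ other efficient sets, and they yield $O(t^5)$ lower break points.*

*(iv) For fixed $t,h^*,T,T'$ and $H$, the number $\alpha_j$ affects only item $j$.*

**Proof.** We first express states by binary variables. Give item $j\in[t]$ size $M+h_j$ and penalty $-\lambda h_j$, and keep the special items. Write

$$y=y'+y''-(2t+1),\qquad u=u'+u''-R,$$

and use the following five bounded integer variables.

| Variable | Range | Size per unit | Penalty per unit |
|---|---|---|---|
| $y'$ | $[0,2t+1]$ | $M$ | $-R$ |
| $y''$ | $[0,25t]$ | $M$ | $R$ |
| $u'$ | $[0,R]$ | $1$ | $-\lambda-1$ |
| $u''$ | $[0,R]$ | $1$ | $-\lambda+1$ |
| $g$ | $[0,M]$ | $1$ | $\lambda$ |

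Replace a variable with range $[0,U]$ by $O(\log U)$ items, representing $1,2,4,\dots$ units and a positive remainder if needed, whose subset sums are exactly $0,\dots,U$. We obtain $t+O(\log t)$ items with positive integer sizes $\mu_j$ and integer penalties $\kappa_j$. Since $R=O(t^3)$, we have $\sum_j\mu_j=O(t^4)$ and $\sum_j|\kappa_j|=O(t^6)$.

Each set $Y$ of items defines a state $\omega$ with

$$\mu(\omega)=\mu(Y)+\mu(\omega_0),\qquad \kappa(\omega)\le\kappa(Y)+\kappa(\omega_0). \tag{4}$$

The inequality holds because $|y|\le(2t+1-y')+y''$ and $|u|\le(R-u')+u''$. Every state arises from some set with equality. Call $Y$ *optimal* if it has least penalty among the sets of its size. Then $Y$ is optimal exactly when its state is optimal and equality holds in (4).

Let $Y_0$ consist of all the items representing $y'$ and $u'$. The only set that gives the state $(X,0,0,0,\emptyset)$ with equality is $X\cup Y_0$. Theorem 6 therefore has two consequences.

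(a) The optimal sets of size $D$ are the sets $X\cup Y_0$ with $h(X)=h^*$ and the two sets consisting of a single guard. Their penalty is $\kappa^*=V-\kappa(\omega_0)$.

(b) Every other optimal set meets $[t]$ in a sorted set.

Next, assign each item a pair $(\alpha_j,\beta_j)$. For $j\in[t]$, this pair is $(\alpha_j,\alpha_j)$. The guards receive

$$(-H-1,\ T-1)\qquad\text{and}\qquad(T'+1,\ H+1),$$

and all remaining items receive $(0,0)$. The guards play the role of the two added paths of Bökler et al. [2017]. With $K=4H+3$ and $\Gamma=1+\sum_j|\kappa_j|$, define the weights and profits

$$a_j=K(\Gamma\mu_j+\kappa_j)+\alpha_j,\qquad p_j=K(\Gamma\mu_j-\kappa_j)+\beta_j. \tag{5}$$

They are positive and of order $O(t^{10}H)$, and (iv) holds. Put $d^*=K(\Gamma D+\kappa^*)$ and $v^*=-K(\Gamma D-\kappa^*)$.

The sums $\sum_j|\alpha_j|$ and $\sum_j|\beta_j|$ over all items are at most $3H+2<K$. Hence a set of smaller size has strictly smaller weight and strictly smaller profit, so sets of different sizes never dominate each other. Among sets of equal size, one with smaller penalty has smaller weight and larger profit. It follows that $Y$ is efficient exactly when it is optimal and $(\alpha(Y),\beta(Y))$, read as a weight and a profit, is Pareto optimal among the optimal sets of its size.

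(i) By (a), we need only compare the pairs $(\alpha(X),\alpha(X))$ with each other and with those of the guards. Distinct pairs on the diagonal are incomparable. The first guard dominates exactly those with $\alpha(X)<T$, and the second exactly those with $\alpha(X)>T'$.

(ii) Suppose $Y$ yields $(d^*+s,v^*-s)$ with $T\le s\le T'$. Both $|\alpha(Y)-s|$ and $|\beta(Y)-s|$ are less than $K$. So (5) gives $\alpha(Y)=\beta(Y)=s$, $\mu(Y)=D$ and $\kappa(Y)=\kappa^*$. Thus $Y$ is one of the sets in (a), and it is not a single guard.

(iii) By (a) and (b), every other efficient set meets $[t]$ in a sorted set. There are $2t\cdot2^{O(\log t)}$ such sets. The penalty of an efficient set is determined by its size. Its point is therefore determined by its size, its sorted part and the guards it contains, which leaves $O(t^4)\cdot2t\cdot4$ possibilities. □

Fixing some variables of a knapsack problem gives a translate of the value function of the remaining items. The next result shows that such restrictions can be almost as complicated as possible, even when the full value function is simple.

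**Theorem 8** *For every positive multiple $t$ of four, there is a knapsack problem with $t+O(\log t)$ items and $O(t^5)$ lower break points that has the following property. If a set $E$ of items omits at least one of the first $t$, then the knapsack problem on $E$ has at least $2^{|E|}/t^{O(1)}$ lower break points.*

**Proof.** Apply Theorem 7 with $h^*=R/2$, $\alpha_j=2^j$, $T=T'=1$ and $H=2^{t+2}$. Every $\alpha(X)$ with $X\subseteq[t]$ is even, so there are $O(t^5)$ lower break points.

We first count the family $\mathcal X=\{X\subseteq[t]\mid h(X)=R/2\}$. Let $A=[t/2]$. If $X_1,X_2\subseteq A$ have cardinality $t/4$ and equal sums of elements, then

$$X_1\cup\{t/2+i\mid i\in A\setminus X_2\}\in\mathcal X.$$

There are at most $t^2$ possible sums, so the Cauchy–Schwarz inequality gives

$$|\mathcal X|\ge\binom{t/2}{t/4}^2\Big/t^2\ge2^t/t^4.$$

The family is closed under complementation. Hence each $j\in[t]$ belongs to half of its members.

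Choose $j\in[t]\setminus E$, and let $X\in\mathcal X$ contain $j$. Change $\alpha_j$ to $1-\alpha(X\setminus\{j\})$. The bound $\|\alpha\|_1\le H$ on the $t$ input numbers remains valid, so $X\cup Y_0$ is efficient in the changed instance by Theorem 7(i). Its intersection with $E$ is then efficient for the problem on $E$, since an improvement of this part would improve the whole set. By Theorem 7(iv), the problem on $E$ has not changed.

These sets $X$ have at least $2^{|E\cap[t]|}/(2t^4)$ different intersections with $E$. By (5), the weight of $(X\cup Y_0)\cap E$ is congruent to $\alpha(X\cap E)$ modulo $K$, so different intersections give different lower break points. Finally, $|E\cap[t]|\ge|E|-O(\log t)$. □

On these instances, the algorithm of Nemhauser and Ullmann [1969] builds a list of length $2^n/n^{O(1)}$ for *every* order of the $n$ items. To see this, let $E$ be the set of items processed before the last member of $[t]$. No list can be longer than $2^n$, so the bound is optimal up to a polynomial factor.

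## 6 The Complexity of Construction

We can now state the main result.

**Theorem 9** *For every nondecreasing function $f\ge1$, the following are equivalent.*

*(i) Subset Sum with $k$ numbers can be solved in time $f(k)\,\mathrm{poly}(L)$.*

*(ii) The construction problem for programs (1) that satisfy (A) and have $k$ binary variables can be solved in time $f(k)\,\mathrm{poly}(L,N)$.*

*(iii) The construction problem for knapsack problems with $k$ items and $N\le k^6$ can be solved in time $f(k)\,\mathrm{poly}(L)$.*

**Proof.** Theorem 4 shows that (i) implies (ii), and (iii) is a special case of (ii).

Assume (iii), and consider a Subset Sum instance with $k$ numbers. Small $k$ can be handled by enumeration. For large $k$, choose $t=k-O(\log k)$ so that the instances of Theorem 7 have at most $k$ items. Enumerate the $k^{O(1)}$ assignments to the last $k-t$ variables. Each leaves an instance $(\alpha,T)$ with $t$ numbers.

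For each such instance and each $h^*\in\{0,\dots,R\}$, apply Theorem 7 with $T'=T$ and $H=\max\{1,\|\alpha\|_1,|T|\}$. The resulting knapsack problem has at least $t$ items and $O(t^5)$ lower break points. For large $t$, the algorithm in (iii) therefore applies. By parts (i) and (ii) of Theorem 7, its output contains $(d^*+T,v^*-T)$ exactly when some $X\subseteq[t]$ has $h(X)=h^*$ and $\alpha(X)=T$. Thus polynomially many calls, each with at most $k$ items and encoding length $\mathrm{poly}(L)$, decide the original instance. □

To draw consequences, we use three known facts about Subset Sum.

- It can be solved in time $2^{k/2}\mathrm{poly}(L)$ (Horowitz and Sahni [1974]).
- Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(k)}\mathrm{poly}(L)$. This follows from the sparsification lemma of Impagliazzo et al. [2001] and the standard reduction from 3-SAT.
- Under the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ there is a $\delta>0$ such that instances with $k$ positive numbers and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\delta k})$ (Abboud et al. [2022]).

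**Corollary 10**

*(i) Under (A), the construction problem can be solved in time $2^{k/2}\mathrm{poly}(L,N)$. This is output-polynomial when $k=O(\log L)$.*

*(ii) Knapsack value functions can be constructed in time $\mathrm{poly}(L,N)$ if and only if $\mathrm P=\mathrm{NP}$. Under ETH, they cannot be constructed in time $2^{o(k)}\mathrm{poly}(L,N)$.*

*(iii) Under SETH, for every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the value functions of knapsack problems with $k$ items and largest coefficient $\Delta$ cannot be constructed in time $\Delta^{1-\varepsilon}2^{\delta k}N^{O(1)}$.*

**Proof.** Parts (i) and (ii) follow from Theorem 9 and the NP-completeness of Subset Sum, together with the first two facts.

For (iii), take a Subset Sum instance with $t$ numbers in $[1,T]$. Apply Theorem 7 with $T'=T$ and $H=tT$ for every $h^*$. This gives $O(t^3)$ knapsack problems, each with $k=t+O(\log t)$, $\Delta=O(t^{11}T)$ and $N=O(t^5)$. An algorithm with the stated running time would decide the instance in time $O(T^{1-\varepsilon}2^{2\delta t})$. For small $\delta$, this contradicts the third fact. □

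Ordinary dynamic programming constructs a knapsack value function with $O(k^2\Delta)$ arithmetic operations, so the exponent of $\Delta$ in (iii) is sharp. It is also hard to recognize in advance that a value function is simple.

**Corollary 11** *Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes, for all large $k$, knapsack problems with $k$ items and $N\le k^6$ from those with $N\ge2^{k-k^\varepsilon}$.*

**Proof.** Let $w\in\mathbb Z^r$ and $T_0$ form a Subset Sum instance with $r$ large, and put $t=r^{\lceil2/\varepsilon\rceil}$. Let

$$\alpha=(2^tw_1,\dots,2^tw_r,\,1,2,4,\dots,2^{t-r-1}),\qquad T=2^tT_0,\qquad T'=T+2^t-1.$$

Apply Theorem 7 for every $h^*$, with $H=\max\{\|\alpha\|_1,|T|,|T'|\}$. If the instance has no solution, then no $\alpha(X)$ lies in $[T,T']$, and every resulting problem has $N=O(t^5)$. If it has a solution, then $\alpha(X)$ takes $2^{t-r}$ different values in $[T,T']$. For some $h^*$, we then have $N\ge2^{t-r}/(R+1)\ge2^{k-k^\varepsilon}$. □

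## 7 Conclusion

For single-constraint programs of the form (1) satisfying (A), constructing the value function has the same complexity as solving one equation in the binary variables, up to factors polynomial in the input and output. Any improvement in the dependence on $k$ for either problem carries over to the other. Theorem 8 also limits methods that assemble a value function from the complete value functions of restrictions, since these may be exponentially larger than the function being sought.

Our algorithm does not treat continuous variables with upper bounds, and it handles general bounded integer variables only through binary expansion. We have not optimized the exponent in the bound $O(t^5)$. It remains open how few break points a family of knapsack problems can have while retaining the full difficulty of Subset Sum.
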